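# Dimension-Free Learning of the Arbitrary-Norm Separating Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Labeled points are drawn independently from a distribution on the unit ball of an arbitrary norm on $R^n$. The error of a plane is the mean distance to it of misclassified points, with correctly classified points counting zero. We show that this criterion can be learned at a rate that depends on neither the norm nor the dimension. Given any plane constructed from $m$ training points, $O(m\ln m)$ convex quadratic programs and $m$ validation points produce a second plane. With probability $1-\delta$, its true error exceeds the training error of the first by at most $C\ln^{3/2}(m/\delta)/\sqrt m$, where $C$ is an absolute constant. If the first plane minimizes the training error, the second is optimal to within a term of this order. The rate is best possible up to the logarithmic factor, even for separable distributions in the 1-norm. For such distributions, a rule that separates the training points can have error of order $1/\ln m$. For an arbitrary fixed sequence of $T$ labeled points in the unit ball, we also prove the existence of a randomized online scheme, not claimed to be efficient, with expected regret $O(\sqrt T\ln^{5/2}T)$ in every norm and dimension.

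## 1 Introduction

A plane that discriminates between two point sets is usually wanted for points that have not yet been seen. Mangasarian [15] proposed judging such a plane by the exact distances, in an arbitrary norm $\|\cdot\|$, of the points it misclassifies. For points $x_i\in R^n$ with labels $d_i=\pm1$, his projection formula leads to the problem

$$\min_{w,\gamma}\Big\{\frac1m\sum_{i=1}^m\big(-d_i(w'x_i-\gamma)\big)_+\ \Big|\ \|w\|'=1\Big\},\tag{1}$$

where $\|\cdot\|'$ is the dual norm. For the 1-norm he solved (1) by $2n$ linear programs. For the 2-norm it contains the subspace distortion problem, which is hard to approximate [4]. Carrizosa and Plastria [8] studied the version in which the points follow a probability distribution. The effect of the norm on unseen points was examined experimentally in [14]. We ask here how many points are needed to find a nearly optimal plane for the distribution, and how this number depends on the norm and on $n$.

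Existing theory suggests a strong dependence. Let the points lie in the unit ball. For the 2-norm and other suitably smooth norms, training errors converge uniformly to true errors at the rate $m^{-1/2}$ [3, 13]. For a general norm the uniform rate is only $\sqrt{n/m}$. Dimension-free margin bounds require nontrivial Rademacher type [11, 16], and there are none for the 1-norm. Online convex optimization is governed in the same way by martingale type [20]. The online bounds in [17] for arbitrary norms, and in [10] for Euclidean distances to the true plane, grow with the dimension.

We show that for the exact-distance criterion this dependence can be removed. All our results assume points in the unit ball, and all constants are absolute. Put

$$\epsilon:=\frac{\ln^{3/2}(m/\delta)}{\sqrt m},\qquad m\ge2,\quad 0<\delta\le\tfrac12.\tag{2}$$

Our main result, Theorem 3.4, applies to any plane constructed from $m$ independent points, however badly it overfits. With probability $1-\delta$, Algorithm 3.3 returns a plane whose true error is at most the training error of the given plane plus $C\epsilon$. The algorithm uses convex quadratic programs and $m$ further points. Started from a solution of (1), it comes within $C\epsilon$ of the best plane for the distribution (Corollary 3.5). The optimal value of (1) estimates the best true error to the same accuracy (Corollary 3.2).

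Example 3.6 shows that the rate cannot be improved by more than a logarithmic factor. It also shows that solving (1) alone is not enough. In Theorem 4.1 we drop the assumption of independence and obtain the same rate, up to a further logarithm, for points presented one at a time.

These results concern distances and not the number of misclassified points, for which no such bound is possible. The constraint $\|w\|'=1$ is responsible for the difference. By John's theorem [2], some plane always has error at most $n^{-1/2}$. Hence the case $n\ge m$ is easy, and the content of our results is that no factor of $n$ appears when $n<m$. John's bound combined with the usual relative deviation bounds gives only a rate of about $m^{-1/3}$. Our argument rests on a new inequality, Theorem 2.2. Roughly, it says that unless there is a much better plane, the planes of a given error can be described with little information.

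For the two-sided loss $|w'x|$, dimension-free sampling bounds of the kind in Corollary 3.2 are known [9, 21]. They descend from work on zonoids [5]. They control deviations relative to the mean of $|w'x|$, which can be far larger than the one-sided error in (1). We also use three known techniques:

- bounding generalization by mutual information [22];
- chaining such bounds over scales [1];
- combining them with the minimax theorem to bound regret [19, 6, 7].

We now fix our notation. A prime denotes transposition, except in the dual norm $\|w\|':=\max_{\|x\|\le1}w'x$. For real $a$ we write $a_+:=\max\{a,0\}$. A point $x$ with $\|x\|\le1$ and label $d$ is represented by $z:=-d\,(x,-1)\in R^{n+1}$, and $Z$ is the set of all such $z$. For $u=(w,\gamma)\in R^{n+1}$ put $N(u):=\|w\|'+|\gamma|$, so that $|u'z|\le N(u)$ on $Z$. Define

$$\Pi:=\{(w,\gamma)\mid \|w\|'=1,\ |\gamma|\le1\},\qquad U:=\{u\mid N(u)\le2\}\supset\Pi .$$

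We call the elements of $\Pi$ planes. For a plane $u$, the number $(u'z)_+\in[0,2]$ is the distance of $x$ to the plane if $x$ is misclassified, and zero otherwise [15]. The restriction $|\gamma|\le1$ loses nothing, because clipping $\gamma$ to $[-1,1]$ increases none of these numbers.

For a probability distribution $P$ on $Z$ we write $Pg:=\int g\,dP$. For independent points $z_1,\dots,z_m$ drawn from $P$, put

$$f(u):=\int(u'z)_+\,dP(z),\qquad \hat f(u):=\frac1m\sum_{i=1}^m(u'z_i)_+,\qquad f^*:=\min_\Pi f,\qquad \hat f^*:=\min_\Pi\hat f .$$

The letter $C$ denotes an absolute constant that may change from line to line.

We write $KL$ for relative entropy and $I$ for mutual information, both with natural logarithms. We use the chain rule, the data processing inequality and the following two standard facts [18]. First, for every distribution $\nu$, the information $I(W;Y)$ is at most the expected relative entropy of the law of $Y$ given $W$ with respect to $\nu$. Second, for bounded $g$,

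$$E_\mu\, g\le KL(\mu\,\|\,\nu)+\ln E_\nu\, e^{g}.\tag{3}$$

Finally, for a bounded random variable $X\ge0$ and $\eta>0$, the inequality $e^{-a}\le1-a+a^2/2$ for $a\ge0$ gives

$$Ee^{-\eta X}\le\exp\big(-\eta EX+\tfrac12\eta^2EX^2\big).\tag{4}$$

## 2 Planes of Small Error in an Arbitrary Norm

We first convert every nonzero vector into a plane, including a null solution with $w=0$.

**Lemma 2.1 Normalization.** *Let $u=(w,\gamma)\ne0$. Let $\bar w:=w/\|w\|'$, or any vector of dual norm one if $w=0$. Define the plane*

$$\pi(u):=\begin{cases}u/\|w\|' & \text{if }|\gamma|\le\|w\|',\\ (\bar w,\operatorname{sign}\gamma)&\text{otherwise.}\end{cases}$$

*Then $(\pi(u)'z)_+\le2(u'z)_+/N(u)$ for all $z\in Z$. Consequently*

$$f^*\,|u'z|\le f^*N(u)\le2f(u),\qquad\forall u\in R^{n+1},\ z\in Z.\tag{5}$$

**Proof** In the first case $N(u)\le2\|w\|'$, which gives the claim. In the second case we may assume $\gamma>\|w\|'$, by changing the signs of $u$ and $d$. For $d=-1$ both sides vanish. For $d=1$ put $s:=\bar w'x\in[-1,1]$. The claim becomes

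$$(1-s)(\gamma+\|w\|')\le2(\gamma-s\|w\|').$$

This is affine in $s$ and holds at $s=\pm1$. Integration gives $f^*\le f(\pi(u))\le2f(u)/N(u)$, and (5) follows. $\diamondsuit$

Inequality (5) bounds the value of $u$ at a single point by its mean error. When $f^*$ is small we need a regularized form of this property. Given $P$ and numbers $\rho,\lambda>0$, put $F(u):=f(u)+\lambda\|u\|_2$. We call $z\in Z$ **controlled** if

$$\rho\,|u'z|\le F(u),\qquad\forall u\in R^{n+1}.\tag{6}$$

The controlled points form a closed set. By (5), all points are controlled when $\rho\le f^*/2$.

The next theorem places the controlled points in an ellipsoid adapted to any given distribution of planes. This ellipsoid takes over the role that smoothness of the norm plays in the classical bounds.

**Theorem 2.2 Ellipsoid Bound.** *Let $W$ be a bounded random vector in $R^{n+1}$ and let $r>0$. Put $s(z):=E|W'z|+r$, and define a symmetric positive definite matrix $Q$ by*

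$$v'Qv:=\int\frac{(v'z)^2}{s(z)}\,dP(z)+\frac{4\lambda^2}{r}\|v\|_2^2.\tag{7}$$

*Then every controlled point $z_0$ satisfies*

$$z_0'Q^{-1}z_0\le\frac{EF(W)+r}{2\rho^2}.\tag{8}$$

**Proof** Let $\bar W:=EW$, $v\in R^{n+1}$ and $t>0$. We apply (6) to the two vectors $t\bar W\pm v$.

For real $a,b$ we have $(a+b)_++(a-b)_+=a+\max\{|a|,|b|\}$. Take $a=t\bar W'z$ and $b=v'z$. Then $|a|\le ts(z)$ and $|b|\le ts(z)+b^2/(4ts(z))$. Since $\bar W'z+s(z)=2E(W'z)_++r$, it follows that

$$((t\bar W+v)'z)_++((t\bar W-v)'z)_+\le t\big(2E(W'z)_++r\big)+\frac{(v'z)^2}{4t\,s(z)}.$$

For the regularizing term,

$$\lambda\|t\bar W+v\|_2+\lambda\|t\bar W-v\|_2\le2t\lambda E\|W\|_2+2\lambda\|v\|_2\le2t\lambda E\|W\|_2+tr+\frac{\lambda^2\|v\|_2^2}{tr}.$$

Integrate the first inequality with respect to $P$ and add the second. By (6) and the triangle inequality,

$$2\rho|v'z_0|\le F(t\bar W+v)+F(t\bar W-v)\le2t\big(EF(W)+r\big)+\frac{v'Qv}{4t}.$$

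Minimizing over $t$ gives $2\rho^2(v'z_0)^2\le(EF(W)+r)\,v'Qv$. The choice $v=Q^{-1}z_0$ gives (8). $\diamondsuit$

We now observe a random plane through Gaussian noise of decreasing size. Before each observation we reshape the noise by applying Theorem 2.2 to the conditional distribution of the plane. This splits the error into nonnegative layers, each of which carries little information.

For an integer $M\ge2$ and numbers $\rho,r>0$, define

$$J:=1+\lceil\log_2M\rceil,\qquad a_j:=2^{1-j},\qquad \kappa:=8\ln M,$$

$$I_j:=\frac{90\,\kappa\, r(a_j+r)}{\rho^2a_j^2},\qquad V_j:=16\,a_j\min\{a_j,r\}.$$

Since $(a_j+r)\min\{a_j,r\}\le2a_jr$, we have

$$\sum_{j=1}^J\sqrt{I_jV_j}\le C\,\frac r\rho\,\ln^{3/2}M,\qquad\sum_{j=1}^J\sqrt{V_j}\le8.\tag{9}$$

We also note that for any random variable $X$,

$$0\le X\le4a_j,\quad EX\le3r\quad\Longrightarrow\quad EX^2\le V_j.\tag{10}$$

**Theorem 2.3 Decomposition into Layers.** *Let $1/M\le r\le4$, and let the uncontrolled points have $P$-measure at most $r$. Let $W$ take finitely many values in $U$, with $\lambda\|W\|_2\le r$ and $Ef(W)\le r$. Then there are random vectors $Y_1,\dots,Y_J$, generated from $W$ and independent Gaussian vectors, and functions $h_j:Z\to[0,4a_j]$ determined by $Y^j:=(Y_1,\dots,Y_j)$, such that*

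$$I(W;Y^j)\le I_j,\qquad j=1,\dots,J,\tag{11}$$

$$E\Big[\sum_{j=1}^Jh_j(z)\,\Big|\,W\Big]\le(W'z)_++\frac2M\qquad\text{for every }z\in Z,\tag{12}$$

$$E\Big[\sum_{j=1}^Jh_j(z)\,\Big|\,W\Big]\ge(W'z)_+-\frac3M\qquad\text{for every controlled }z.\tag{13}$$

**Proof** Put $Y_0:=0$. Given $Y^{j-1}$, let $s_j$ and $Q_j$ be the function and the matrix of Theorem 2.2 for the conditional law of $W$. Let $\bar W_j$ be the conditional mean of $W$, and put

$$r_j:=E[F(W)\mid Y^{j-1}]+r,\qquad \tau_j:=\frac{2\rho^2a_j^2}{\kappa\,r_j}.$$

Then $Er_j\le3r$ and $r_j\le2+2r\le10$. With a new standard Gaussian vector $\xi_j$, set

$$Y_j:=W+\tau_j^{1/2}Q_j^{-1/2}\xi_j .$$

Let $z$ be controlled. Given $W$ and $Y^{j-1}$, the variable $(Y_j-W)'z$ is a centered Gaussian. By (8) its variance is at most $a_j^2/\kappa$. Hence

$$\Pr\big(|(Y_j-W)'z|>a_j\ \big|\ W\big)\le e^{-\kappa/2}=M^{-4}.\tag{14}$$

This also holds for $j=0$, because $|W'z|\le2=a_0$.

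We first prove (11). Condition on $Y^{j-1}$, fix $z$, and put $X:=W'z\in[-2,2]$. Let $c$ be the point of $[-2,2]$ nearest to $Y_{j-1}'z$. Let $b(z)$ be the conditional probability that $|(Y_{j-1}-W)'z|>a_{j-1}$. Then $|X-c|\le2a_j$ except with probability $b(z)$, and $|X-c|\le4$ always. Therefore

$$\operatorname{Var}X=E[X(X-c)]-EX\cdot E(X-c)\le4a_jE|X|+16\,b(z).$$

It follows that $\operatorname{Var}X/s_j(z)\le4a_j+16\,b(z)/r$. We use this bound for controlled $z$. For uncontrolled $z$ we use $\operatorname{Var}X\le2E|X|\le2s_j(z)$. The last term of (7) contributes at most $4r$, because $\lambda\|W\|_2\le r$. Altogether,

$$E\big[(W-\bar W_j)'Q_j(W-\bar W_j)\ \big|\ Y^{j-1}\big]\le4a_j+6r+\frac{16\,\bar b}{r},$$

where $\bar b$ is the $P$-integral of $b$ over the controlled points. By (14), $E\bar b\le M^{-4}\le r^3$.

Compare the conditional law of $Y_j$ given $W$ with the Gaussian law of mean $\bar W_j$ and covariance $\tau_jQ_j^{-1}$. This gives

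$$\begin{aligned}I(W;Y_j\mid Y^{j-1})&\le E\,\frac{(W-\bar W_j)'Q_j(W-\bar W_j)}{2\tau_j}\\&\le\frac{\kappa}{4\rho^2a_j^2}\Big(3r(4a_j+6r)+160r^2\Big)\le\frac{I_j}2 .\end{aligned}$$

Since $I_{j-1}\le I_j/2$, the chain rule gives (11).

We now define the layers. For uncontrolled $z$ put $h_j(z):=0$. For controlled $z$ put

$$g_0(z):=0,\qquad g_j(z):=\max_{1\le i\le j}(Y_i'z-a_i)_+,\qquad h_j(z):=\min\{g_j(z)-g_{j-1}(z),\,4a_j\}.$$

Suppose that $|(Y_i-W)'z|\le a_i$ for all $i$. Then

$$(W'z)_+-2a_j\le g_j(z)\le(W'z)_+,\qquad j=0,\dots,J.$$

In particular $g_j(z)-g_{j-1}(z)\le4a_j$. Hence $\sum_jh_j(z)=g_J(z)$, which lies between $(W'z)_+-2/M$ and $(W'z)_+$. By (14), the supposition fails with conditional probability at most $JM^{-4}\le M^{-3}$. Since $0\le\sum_jh_j\le8$ and $(W'z)_+\le2$ always, (12) and (13) follow. $\diamondsuit$

## 3 Arbitrary-Norm Separating Plane from a Random Sample

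We begin with a uniform bound that holds when most points are controlled.

**Theorem 3.1 Uniform Bound.** *Let $m\ge2$, $0<\delta<1$, $\lambda>0$, $0<\rho\le r$ and $1/m\le r\le4$. Suppose that the uncontrolled points have $P$-measure $\alpha\le r$. Then with probability at least $1-\delta$, every $u\in U$ with $\lambda\|u\|_2\le r$ satisfies*

$$\min\{f(u),r\}\le\hat f(u)+2\alpha+\frac C{\sqrt m}\Big(\frac r\rho\ln^{3/2}m+\sqrt{\ln(1/\delta)}\Big).\tag{15}$$

**Proof** Take $M=m$ and put

$$\Delta:=2\alpha+\frac5m+\sum_{j=1}^J\sqrt{\frac{2V_j\,(I_j+\ln(1/\delta))}m}.$$

By (9), $\Delta$ is at most the quantity added to $\hat f(u)$ in (15). If $f(u)>r$ we may replace $u$ by $ru/f(u)$, which does not increase $\hat f$. It therefore suffices to show that, with probability at least $1-\delta$, we have $f-\hat f\le\Delta$ on

$$K:=\{u\in U\mid\lambda\|u\|_2\le r,\ f(u)\le r\}.$$

Suppose not. By continuity it is enough to consider a countable dense subset of $K$. Hence for some finite subset of $K$, the event that $f-\hat f>\Delta$ somewhere on that subset has probability greater than $\delta$. Condition the sample $S=(z_1,\dots,z_m)$ on this event, and let $W$ be the first element of the subset at which $f-\hat f>\Delta$. All expectations below refer to this conditional law. Thus

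$$E\big[f(W)-\hat f(W)\big]>\Delta.\tag{16}$$

Apply Theorem 2.3 to $W$, with Gaussian vectors independent of $S$. Let $\mu$ be the law of $(S,Y^j)$, and let $\nu$ be the product of $P^m$ and the law of $Y^j$. By data processing and (11),

$$KL(\mu\,\|\,\nu)=KL(\text{law of }S\,\|\,P^m)+I(S;Y^j)\le\ln(1/\delta)+I_j .$$

For $\eta>0$ put

$$g:=\sum_{i=1}^m\Big(\eta\big(Ph_j-h_j(z_i)\big)-\tfrac12\eta^2Ph_j^2\Big).$$

By (4) and independence under $\nu$, we have $E_\nu e^g\le1$. By (12), $E\,Ph_j\le r+2/m\le3r$, so (10) gives $E\,Ph_j^2\le V_j$. Applying (3) and optimizing over $\eta$ yields

$$E\Big[Ph_j-\frac1m\sum_{i=1}^mh_j(z_i)\Big]\le\sqrt{\frac{2V_j\,(I_j+\ln(1/\delta))}m}.\tag{17}$$

Given $W$, the layers are independent of $S$. Hence (13) and (12) give

$$E\sum_jPh_j\ge Ef(W)-2\alpha-\frac3m,\qquad E\sum_j\frac1m\sum_ih_j(z_i)\le E\hat f(W)+\frac2m .$$

Summing (17) over $j$ now contradicts (16). $\diamondsuit$

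From here on, $\epsilon$ is defined by (2). We first record what Theorem 3.1 says about problem (1) itself.

**Corollary 3.2 Optimal Value and Relative Error.** *There is an absolute constant $C_0$ such that, for every norm and every $P$ on $Z$, the following hold with probability at least $1-\delta$.*

*(i) $|\hat f^*-f^*|\le C_0\epsilon$.*

*(ii) If $f^*\ge2C_0\epsilon$, then*

$$\hat f(u)\ge\Big(1-\frac{C_0\epsilon}{f^*}\Big)f(u),\qquad\forall u\in R^{n+1},\tag{18}$$

*and every solution $\hat u\in\Pi$ of (1) satisfies $f(\hat u)\le f^*+4C_0\epsilon$.*

**Proof** Take $C_0\ge1$ sufficiently large. Hoeffding's inequality for one optimal plane gives $\hat f^*\le f^*+C_0\epsilon$ with probability at least $1-\delta/2$. If $f^*\le\epsilon$ there is nothing more to prove.

Otherwise take $\rho=f^*/2$ and $r=f^*$, and take $\lambda$ so small that $\lambda\|u\|_2\le r$ on $U$. All points are controlled, by (5). By Theorem 3.1, with probability at least $1-\delta/2$,

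$$\min\{f(u),f^*\}\le\hat f(u)+C_0\epsilon,\qquad\forall u\in U.$$

Taking $u\in\Pi$ completes (i). By (5), any $u\neq0$ can be scaled so that $f(u)=f^*$, and it then lies in $U$. This gives (18). Finally, with $\theta:=C_0\epsilon/f^*\le\frac12$,

$$f(\hat u)\le f^*\,\frac{1+\theta}{1-\theta}\le f^*(1+4\theta).\qquad\diamondsuit$$

In particular, if $f^*>0$, a random sample of about $(f^*)^{-2}$ points, up to logarithms, is linearly inseparable with high probability, whatever the norm. The general convex hull estimates of [12] give the order $n/f^*$, which can be as large as $(f^*)^{-3}$.

When $f^*$ is small, a solution of (1) may overfit. By Theorem 3.1 this requires uncontrolled points, and every uncontrolled point has a witness $u$ that violates (6). The following algorithm searches for these witnesses. Like the $2n$ linear programs of [15], it replaces the nonconvex constraint of (1) by a family of linear equations. Here the equations come from the training points.

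**Algorithm 3.3** *Let $z_1,\dots,z_m$ be training points, and let $u^0\in\Pi$ be any plane constructed from them.*

*(a) For each $i\in\{1,\dots,m\}$, each $\sigma=\pm1$ and each integer $l$ with $1\le l\le\log_2m$, solve the convex quadratic program*

$$\min_{(u,y)\in R^{n+1+m}}\Big\{u'u\ \Big|\ u'z_i=\sigma,\ \ y_k\ge u'z_k,\ y_k\ge0\ \ (k=1,\dots,m),\ \ \frac1m\sum_{k=1}^my_k\le2^{-l}\Big\}.\tag{19}$$

*(b) Form a list consisting of $u^0$ and the planes $\pi(\bar u)$, where $\bar u$ ranges over the solutions of the feasible programs (19).*

*(c) Return a plane in the list with the least mean error on $m$ new independent points.*

The programs (19) do not involve the norm, which is needed only for the normalization in step (b).

**Theorem 3.4 Dimension-Free Error Bound.** *For every $n$, every norm on $R^n$, every distribution $P$ on $Z$ and every way of constructing $u^0$ from the training points, the plane $u$ returned by Algorithm 3.3 satisfies, with probability at least $1-\delta$,*

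$$f(u)\le\hat f(u^0)+C\,\frac{\ln^{3/2}(m/\delta)}{\sqrt m}.\tag{20}$$

**Proof** Every plane has error at most 2, so we may assume $\epsilon<1/16$. Then $m>256$ and $m\epsilon^2\ge36\ln(m/\delta)$.

Choose an absolute constant $C_1\ge1$ as follows. When $r=32\rho$, $\alpha\le\epsilon$ and the failure probability is $\delta/(4m)$, inequality (15) is to imply

$$\min\{f(u),32\rho\}\le\hat f(u)+C_1\epsilon,\qquad\forall u\in U\text{ with }\lambda\|u\|_2\le32\rho.\tag{21}$$

Fix a power of two $\rho$ with $C_1\epsilon\le\rho\le1/8$. There are fewer than $m$ such values. For $\lambda>0$, let $B_\lambda$ be the set of points that are uncontrolled for $\rho$ and $\lambda$. This set shrinks as $\lambda$ grows and is empty for large $\lambda$. Hence one of the following two cases occurs. The case and the choice of $\lambda$ do not depend on the sample.

*Case 1: $P(B_\lambda)\le\epsilon$ for all $\lambda>0$.* Choose $\lambda$ so small that $\lambda\|u\|_2\le32\rho$ on $U$. Except with probability $\delta/(4m)$, inequality (21) holds for all planes.

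*Case 2: $P(B_\lambda)\le\epsilon<P(B_{\lambda/2})$ for some $\lambda>0$.* Again (21) holds for this $\lambda$, except with probability $\delta/(4m)$. We show that with high probability the list contains a plane of error at most $9\rho$.

For each $z\in B_{\lambda/2}$ there is a witness $u_z$ with

$$|u_z'z|=1,\qquad f(u_z)+\frac\lambda2\|u_z\|_2<\rho .$$

It can be chosen measurably, by scaling the first suitable member of a countable dense set. Except with probability $e^{-m\epsilon}$, some training point lies in $B_{\lambda/2}$. Next, condition on $z_i$ and apply Hoeffding's inequality to the other points. Except with probability $me^{-2m\epsilon^2}$, every $z_i\in B_{\lambda/2}$ satisfies

$$\frac1m\sum_{k=1}^m\min\{(u_{z_i}'z_k)_+,\,1\}\le\frac1m+\rho+\epsilon\le4\rho.\tag{22}$$

These two failure probabilities sum to less than $\delta/(4m)$.

Take such a $z_i$. Let $\omega:=\max_k|u_{z_i}'z_k|\ge1$ and $v:=u_{z_i}/\omega$. Then $|v'z_k|=1$ for some $k$, and $\lambda\|v\|_2\le2\rho$. Each $(v'z_k)_+$ is at most the corresponding summand in (22), so $\hat f(v)\le4\rho$. Thus $v$ is feasible for one of the programs (19) with $2^{-l}=4\rho$. The solution $\bar u$ of that program satisfies

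$$N(\bar u)\ge1,\qquad\lambda\|\bar u\|_2\le2\rho,\qquad\hat f(\bar u)\le4\rho .$$

The vector $\tilde u:=2\bar u/N(\bar u)$ lies in $U$, with $\lambda\|\tilde u\|_2\le4\rho$ and $\hat f(\tilde u)\le8\rho$. By (21), $\min\{f(\tilde u),32\rho\}\le9\rho$. Lemma 2.1 now gives $f(\pi(\bar u))\le f(\tilde u)\le9\rho$.

With probability at least $1-\delta/2$, the conclusion of the applicable case holds for all our values of $\rho$ simultaneously. On this event we claim that the list contains a plane of error at most

$$L:=\hat f(u^0)+32C_1\epsilon .$$

This is clear if $L\ge2$. Otherwise take the power of two $\rho$ with $16\rho\le L<32\rho$. It lies in $[C_1\epsilon,1/8]$. In Case 1, inequality (21) gives

$$\min\{f(u^0),32\rho\}\le L<32\rho,$$

so $f(u^0)\le L$. In Case 2 the list contains a plane of error at most $9\rho\le L$. This proves the claim.

The list has at most $2m\log_2m+1$ members and is independent of the new points. By Hoeffding's inequality, with probability at least $1-\delta/2$, step (c) estimates all their errors to within $C\epsilon$. This gives (20). $\diamondsuit$

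**Corollary 3.5 Nearly Optimal Plane.** *If $u^0$ solves (1), then with probability at least $1-\delta$ Algorithm 3.3 returns a plane with $f(u)\le f^*+C\epsilon$. For the 1-norm, and for every norm when $f^*=0$, the whole construction needs only polynomially many linear programs, convex quadratic programs and evaluations of the dual norm.*

**Proof** Combine Theorem 3.4 with Corollary 3.2(i), each with $\delta/2$ in place of $\delta$. For the 1-norm, (1) is solved by $2n$ linear programs [15]. If $f^*=0$, the system $u'z_i\le0$, $i=1,\dots,m$, almost surely has a nonzero solution. One is found by fixing each coordinate of $u$ at $\pm1$ in turn, and then $\pi(u)$ solves (1). $\diamondsuit$

The following example shows that the rate is nearly optimal. It also shows that, to attain it, a rule must sometimes misclassify training points that could have been separated.

**Example 3.6 Lower Bounds for the 1-Norm.** *Consider strictly separable distributions on the unit ball of the 1-norm, so that $f^*=0$, in a dimension that may depend on $m$.*

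*(i) Every rule, randomized or not, that constructs a plane from $m$ points has expected error at least $1/(64\sqrt m)$ for some such distribution.*

*(ii) For large $m$, every rule that returns a solution of (1) has expected error at least $1/(C\ln m)$ for some such distribution.*

**Proof** Let $1\le k\le m$, and let $e_0,\dots,e_k$ be the coordinate vectors of $R^{k+1}$. Choose $\sigma\in\{-1,1\}^k$ uniformly at random. Give probability $1/(2m)$ to each of the $k$ *rare* vectors $\frac12\sigma_ie_i-\frac14e_0$. Divide the remaining probability equally among the $2k$ *frequent* vectors $\frac12(e_0\pm e_i)$, so that each has probability at least $1/(4k)$.

A vector $p$ produces the point $p$ with label $1$ or the point $-p$ with label $-1$, with equal chances. The plane $w=(1,\frac34\sigma)$, $\gamma=0$ separates these points strictly. For any plane $(w,\gamma)$, convexity shows that the mean error on the two points produced by $p$ is at least $(-w'p)_+$.

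Condition on the sample and on the returned plane, for which $\|w\|_\infty=1$. Let $k_0$ be the number of rare vectors that were not observed. Their signs are still uniform, and

$$Ek_0=k\Big(1-\frac1{2m}\Big)^m\ge\frac k2 .$$

If $w_0\ge\frac12$, each unobserved rare vector contributes at least $\frac1{2m}\cdot\frac{w_0}4$ on average. The conditional expected error is then at least $k_0/(16m)$.

If $w_0<\frac12$, then $|w_i|-w_0\ge\frac12$ for some $i\ge1$. A frequent vector then contributes at least $1/(16k)$.

For (i) take $k=\lfloor\sqrt m\rfloor$. In both cases the bound is at least $k_0/(16m)$. Its expectation is at least $k/(32m)\ge1/(64\sqrt m)$.

For (ii) take $k=\lfloor m/(16\ln m)\rfloor$. Each of the $4k$ frequent labeled points is missed with probability at most $m^{-2}$. Hence all are observed with probability at least $3/4$. On that event, zero training error forces $w_0\ge|w_i|$ for all $i$, so $w_0=1$. The expected error is therefore at least

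$$\frac{k/2-k/4}{16m}=\frac k{64m}.$$

In each part the bound holds on average over $\sigma$, and hence for some $\sigma$. $\diamondsuit$

## 4 Arbitrary-Norm Separating Plane from a Sequence of Points

We turn to the setting of the perceptron, in which a plane must be chosen before each new point is seen. The points need be neither random nor separable.

**Theorem 4.1 Dimension-Free Regret Bound.** *For every $n$, every norm on $R^n$ and every $T\ge2$, there is a randomized rule that chooses $u_t\in\Pi$ from $z_1,\dots,z_{t-1}$ such that, for every fixed sequence $z_1,\dots,z_T\in Z$,*

$$E\sum_{t=1}^T(u_t'z_t)_+\le\min_{u\in\Pi}\sum_{t=1}^T(u'z_t)_++C\sqrt T\,\ln^{5/2}T.\tag{23}$$

**Proof** Round the points $x$ to a finite $1/T$-net of the unit ball. Restrict the planes to a finite $1/T$-net $\Pi_0\subset\Pi$ in the norm $N$. This changes the sums in (23) by $O(1)$ and makes the game finite. By the minimax theorem, it suffices to bound the expected regret when the sequence is drawn from an arbitrary known distribution.

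Let $W\in\Pi_0$ be a best plane for the whole random sequence. Write $E_t$ for expectation given $z_1,\dots,z_{t-1}$. Let $P_t$ be the conditional law of $z_t$, and let $f_t$ be its error function. Put

$$f_t^*:=\min_\Pi f_t,\qquad q_t:=E_tf_t(W),\qquad \ell_t:=E_t(W'z_t)_+ .$$

Then $f_t^*\le q_t\le2$. The rule that minimizes $f_t$ over $\Pi_0$ has conditional expected error at most $f_t^*+1/T$. It remains to bound $E\sum_t(f_t^*-\ell_t)$.

Rounds with $f_t^*\le1/T$ contribute at most 1 in total. Every other round has a *type* $(\rho,r)$, namely the pair of powers of two with

$$2\rho\le f_t^*<4\rho,\qquad r/2<q_t\le r .$$

There are at most $C\ln^2T$ types, and $1/T\le r\le2$.

Fix a type. Condition on a history $z_1,\dots,z_{t_0-1}$ for which $t_0$ is the first round of that type. By (5), all points are controlled for $P_{t_0}$, $\rho$ and any $\lambda>0$. Apply Theorem 2.3 to $P_{t_0}$ and the conditional law of $W$, with $M=T$ and $\lambda$ sufficiently small. Take the Gaussian vectors independent of the sequence. Then (12) and (13) hold for all $z$, and they remain valid after further conditioning on the sequence.

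Consider any round $t\ge t_0$ of this type. Given $z_1,\dots,z_{t-1}$, let $I_{tj}$ be the mutual information between $Y^j$ and $z_t$. Let $\tilde z$ be drawn from $P_t$, conditionally independently of everything else. By (12),

$$E_th_j(\tilde z)\le q_t+2/T\le3r.$$

Hence $E_th_j(\tilde z)^2\le V_j$, by (10). Apply (3) and (4) with $\mu$ the law of $(Y^j,z_t)$, with $\nu$ the law of $(Y^j,\tilde z)$ and with $g=-\eta h_j$. Optimizing over $\eta$ gives

$$E_th_j(\tilde z)-E_th_j(z_t)\le\sqrt{2V_jI_{tj}} .$$

Summing over $j$ and using (12) and (13), we obtain

$$q_t-\ell_t\le\frac5T+\sum_j\sqrt{2V_jI_{tj}} .$$

Since $\ell_t\ge0$ and $f_t^*/q_t\le\min\{1,8\rho/r\}$, it follows that

$$f_t^*-\ell_t\le\frac{f_t^*}{q_t}(q_t-\ell_t)\le\frac5T+\frac{8\rho}r\sum_j\sqrt{2V_jI_{tj}}.\tag{24}$$

By the chain rule, data processing and (11), still given the history before $t_0$,

$$E\sum_{t\ge t_0}I_{tj}=I(Y^j;z_{t_0},\dots,z_T)\le I(Y^j;W)\le I_j .$$

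Let $T_{\rho r}$ be the number of rounds of type $(\rho,r)$. Sum (24) over these rounds and average over the histories. By the Cauchy–Schwarz inequality and (9), the contribution of this type is at most

$$\frac{5\,ET_{\rho r}}T+\frac{8\rho}r\sum_j\sqrt{2V_jI_j\,ET_{\rho r}}\le\frac{5\,ET_{\rho r}}T+C\ln^{3/2}T\,\sqrt{ET_{\rho r}} .$$

Finally, $\sum ET_{\rho r}\le T$ and there are at most $C\ln^2T$ types. Hence $\sum\sqrt{ET_{\rho r}}\le C\sqrt T\ln T$, which gives (23). $\diamondsuit$

Example 3.6(i) with $m=T$ shows that the order $\sqrt T$ is necessary, even for separable sequences.

Randomization is also necessary. Against a deterministic rule one can present, in every round, a misclassified point at distance at least 1 from its plane. By John's bound, some fixed plane has total error at most $T/\sqrt n$ on the same sequence. The regret is therefore linear in $T$ when $n\ge2$.

## 5 Summary & Conclusion

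For points in the unit ball, the exact-distance criterion can be learned at the rate $m^{-1/2}$, up to logarithms, in every norm and every dimension. No faster rate holds in general, even for separable distributions. Problem (1) attains this rate by itself when the distribution is sufficiently far from separable. In all cases, $O(m\ln m)$ convex quadratic programs and a validation sample turn any training error into a true error that is larger by at most a term of this order. The same rate holds for the average regret on an arbitrary fixed sequence.

Two questions remain open. The first is whether a logarithmic factor is needed in (20). The second concerns the rule of Theorem 4.1, which comes from the minimax theorem and is not known to be efficient. It would be of interest to attain (23) in polynomial time for the 1-norm, or for separable sequences in an arbitrary norm.
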